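# Matching Advice with Threshold-like Restrictions: Tight Parameterized Trade-offs between Time and Approximation under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matching advice problem of Trabelsi, Adiga, Kraus and Ravi, an agent spends a budget $\beta$ on relaxing restrictions in order to raise her probability of being covered by a random maximum matching. For threshold-like restrictions on $\alpha$ attributes with integer costs, their algorithm submits about $\beta^\alpha$ divisions of the budget to a probability oracle. We determine how far this enumeration can be improved in the oracle model, when the matching is drawn uniformly or by random priority. Let $n$ be the number of resource–restrictions pairs. Assuming the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon\in(0,1)$ and $\delta>0$, no algorithm obtains a $1-\varepsilon$ fraction of the optimal gain in time $f(\alpha)\,n^{1/\varepsilon-\delta}\beta^{O(1)}$, for any function $f$. We give an algorithm that obtains this fraction in time $2^{O(\alpha^2)}n^{1/\varepsilon}$, up to factors logarithmic in $n$ and $\beta$. The two exponents therefore match at every approximation ratio. For exact solutions, SETH excludes time $f(\alpha)\,\beta^{(1-\delta)\alpha}n^{O(1)}$.

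## 1 Introduction

When classrooms or other indivisible resources are allocated by a random maximum matching, an agent can improve her chances by accepting more resources. Trabelsi et al. [15] studied how a Principal should advise such an agent when each concession has a cost and the agent has a budget. Both of their real-world datasets have **threshold-like** restrictions: there are a few attributes, and the agent decides how far to give way on each.

**Example:** A room with 20 seats too few becomes usable if the instructor admits 20 fewer students, rents 20 chairs, or combines 10 of each. These are three *options* for one resource, and they involve two attributes. Advice amounts to dividing the budget between the attributes.

With $\alpha$ attributes and an integer budget $\beta$, Algorithm 3 of [15] tries every division, using $O(\beta^\alpha\log|R|)$ calls to a probability oracle, where $R$ is the set of restrictions. The problem is NP-hard [15, Corollary 1]. That result does not say whether $\alpha$ must appear in the exponent of $\beta$, or what can be saved by accepting nearly optimal advice. We answer both questions under SETH. Throughout, $n$ is the total number of options, costs are integers, and a probability oracle is available. A rule for drawing the maximum matching is called a *lottery*.

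**Summary of contributions.**

<u>1. A lower bound for every approximation ratio.</u> Under SETH, a $(1-\varepsilon)$-approximation cannot be found in time $f(\alpha)n^{1/\varepsilon-\delta}\beta^{O(1)}$ (Theorem 1). This holds for the uniform, random priority and max-min fair lotteries. The hard instances have unit costs and only $O(\alpha)$ agents and resources, so their probabilities are easy to compute.

<u>2. A matching algorithm.</u> For lotteries with monotone submodular gain, which include the uniform and random priority lotteries, $2^{O(\alpha^2)}n^{1/\varepsilon}\log(2\beta)$ oracle calls suffice, and the running time is larger by a logarithmic factor (Theorem 4). For these two lotteries, under SETH and up to factors depending on $\alpha$, half of the optimal gain thus takes essentially quadratic time, two thirds takes cubic time, and nine tenths takes time $n^{10\pm o(1)}$.

<u>3. Limits on enumeration.</u> Under SETH, for the same three lotteries, exact advice cannot be computed in time $f(\alpha)\beta^{(1-\delta)\alpha}n^{O(1)}$ (Theorem 2). For the uniform lottery and algorithms that list their candidate divisions without looking at the graph, the exponent $1/\varepsilon$ is necessary without any complexity assumption (Theorem 3).

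<u>4. The role of multiple choices.</u> If every resource has one option and the lottery is uniform, time $f(\alpha,\varepsilon)n^2\beta$ suffices for every $\varepsilon$ (Theorem 5). For this lottery, the growth of the exponent is therefore caused by alternative ways of reaching the same resource.

**Related work.** The closest work is [15]. Later papers treat multi-round matchings [16] and advice that raises the welfare of the whole allocation [17]. We know of no earlier improvement of the $\beta^\alpha$ enumeration, and of no lower bound on its exponent.

With equally valuable resources, our problem asks for a point that lies in simplices of as many colors as possible. Aronov and Har-Peled [3] study the approximation of uncolored depth. Theorem 5 uses a packing and discretization argument of a kind familiar from that area; see de Berg et al. [6]. For colored unit balls in $\mathbb R^d$, Gusain et al. [10] give a randomized $(1/2-\eta)$-approximation in time $O(\eta^{-2d-2}n\log n)$. Under SETH, our construction excludes an analogous result for regular simplices (Remark 1).

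Our main reduction follows the distributed PCP method of Abboud, Rubinstein and Williams [2], in the multi-party form of Karthik, Laekhanukit and Manurangsi [12]. Its polynomial test is a variant of the protocol of Aaronson and Wigderson [1], with the prover's message made a small linear fraction of the input as in Rubinstein [14]. Our algorithm uses the fractional cover bound for joins [9, 4] and the join algorithm of Ngo et al. [13]. What we add is the link between the approximation loss $\varepsilon$ and fractional covers of weight $1/\varepsilon$, together with a reduction that meets this bound at every ratio.

**Note:** The main text gives the ideas of the proofs. Complete proofs are in the appendix.

## 2 The Matching Advice Framework

### 2.1 Problem Formulation

We use the model of [15]. A bipartite *compatibility graph* $G$ joins agents to the resources they accept. The agent $x^*$ who seeks advice has a set $R$ of restrictions with positive integer costs $\rho$. Her *incompatibility set* $\Gamma$ consists of pairs $(y,R')$, where $y$ is a resource not adjacent to $x^*$ and $R'$ is a minimal set of restrictions whose removal adds the edge $\{x^*,y\}$. We then say that $y$ is *unlocked*. Let $n=|\Gamma|$.

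For a set $S$ of incompatible resources, $G_S$ denotes $G$ with all edges from $x^*$ to $S$ added. Let $p(G_S)$ be the probability that $x^*$ is matched. The *gain* is $g(S)=p(G_S)-p(G)$.

**Problem MatchingAdvice.**

<u>Given:</u> $G$, $x^*$, $R$, $\rho$, $\Gamma$ and an integer budget $\beta\ge1$.

<u>Requirement:</u> Restrictions of total cost at most $\beta$ whose removal maximizes the gain.

A *$(1-\varepsilon)$-approximation* respects the budget and achieves at least $1-\varepsilon$ times the optimal gain.

### 2.2 Threshold-like Incompatibility

In a threshold-like instance, $R$ is partitioned into ordered *attributes* $R_1,\dots,R_\alpha$. For every $(y,R')\in\Gamma$, each set $R'\cap R_\ell$ is a suffix of $R_\ell$. We represent the pair by the vector $c$ with $c_\ell=\rho(R'\cap R_\ell)$, and call $c$ an **option** of $y$. The instance is *single-choice* if each resource occurring in $\Gamma$ has exactly one option.

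A **split** is a vector $b\in\mathbb Z_{\ge0}^\alpha$ with $\sum_\ell b_\ell\le\beta$. It removes from each $R_\ell$ the longest suffix of cost at most $b_\ell$, and so it unlocks
$$S(b)=\{y:\ y\text{ has an option }c\text{ with }c\le b\text{ coordinatewise}\}.$$
Any affordable set $A$ of restrictions unlocks a subset of $S(b)$, where $b_\ell=\rho(A\cap R_\ell)$. When $g$ is monotone, it is therefore enough to consider splits.

The **oracle** returns $p(G_S)$ in one step, where $S$ is specified by a split or by a list of resources. Options are given as vectors, and arithmetic on their coordinates and on oracle answers takes unit time. Our lower bounds also hold when the sets $R'$ are written out in full.

### 2.3 Lotteries

The *uniform* lottery gives all maximum matchings the same probability. *Random priority* scans the agents in a uniformly random order. It keeps an agent if some matching covers her together with all agents kept earlier, and it finally matches the kept agents. The *max-min fair* lottery [8] lexicographically maximizes the agents' probabilities, sorted in increasing order. See [7] for background on such rules.

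A lottery is **submodular** if $g$ is monotone and submodular for every $G$ and $x^*$.

A graph is *elementary* if deleting $x^*$ leaves exactly a perfect matching between the other agents and the resources. Such graphs also underlie the NP-hardness proof in [15]. A lottery is **even** if it matches $x^*$ with probability $d/(d+1)$ in every elementary graph in which $x^*$ has degree $d$.

## 3 Preliminaries

**Lemma 1.**

1. *Under the uniform lottery there are weights $w_y\in[0,\infty]$ such that, with $w(S)=\sum_{y\in S}w_y$,*
$$g(S)=(1-p(G))\,\frac{w(S)}{1+w(S)}.$$
*The fraction is read as $1$ when $w(S)=\infty$.*
2. *The uniform and random priority lotteries are submodular.*
3. *The uniform, random priority and max-min fair lotteries are even.*

**Proof (Idea):** A matching contains at most one edge at $x^*$, so the new edges can be considered separately. Part 1 is implicit in [15, Section 6]. See Appendix A. □

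We use three known facts.

**Fact 1** (sparsification [11]; see [2, Lemma 2.2]). *SETH implies that for every $\gamma>0$ there is a $\kappa$ such that satisfiability of CNF formulas with $N$ variables and at most $\kappa N$ clauses cannot be decided in time $O(2^{(1-\gamma)N})$.*

Let $\mathcal H$ be a family of subsets of $[\alpha]=\{1,\dots,\alpha\}$. A *fractional cover* assigns nonnegative weights to its members so that, for each $\ell$, the members containing $\ell$ have total weight at least 1. Let $\tau(\mathcal H)$ be the least total weight of a fractional cover. For a finite set $P\subseteq\mathbb Z^\alpha$, define
$$\mathrm{Join}(\mathcal H,P)=\{u\in\mathbb Z^\alpha:\ \text{for every }T\in\mathcal H,\ u\text{ agrees on }T\text{ with some member of }P\}.$$

**Fact 2** ([4, 13]). *If $\tau=\tau(\mathcal H)$ is finite and $P$ is nonempty, then $\mathrm{Join}(\mathcal H,P)$ has at most $|P|^\tau$ elements. They can be listed in time $\mathrm{poly}(\alpha,|\mathcal H|)\,|P|^\tau\log(2|P|)$.*

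**Fact 3** (range trees [5]). *For fixed $\alpha$, a set of $n\ge2$ points in $\mathbb Z^\alpha$ can be preprocessed in time $O(n\log^\alpha n)$ so that, given $b$, one can decide in time $O(\log^\alpha n)$ whether it contains a point $c\le b$.*

## 4 Hardness Results

In this section $f$ is an arbitrary function and $C\ge0$ is an arbitrary constant.

**Theorem 1.** *Assume SETH. Fix an even lottery, $\varepsilon\in(0,1)$ and $\delta>0$. No algorithm, even with the oracle, finds a $(1-\varepsilon)$-approximation for threshold-like MatchingAdvice in time*
$$f(\alpha)\,n^{1/\varepsilon-\delta}\,\beta^C.$$
*This holds even for unit costs and compatibility graphs with $O_{\varepsilon,\delta}(\alpha)$ nodes.*

**Proof (Idea):** Divide the variables of a formula into $a$ groups, and encode the assignment of each group by polynomials. A split stores each symbol of these encodings in a pair of attributes. Each resource checks the complete encodings of $r$ cyclically consecutive groups, and runs one test on a single symbol from every group.

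A split can cheat in two ways. If it abandons a group, for instance to spend that money elsewhere, it loses an $r/a$ fraction of the resources. If it stores an unsatisfying assignment, it fails most tests. A formula with $N$ variables gives about $2^{rN/a}$ options, and we take $r/a$ just above $\varepsilon$. See Appendix B.I. □

For exact advice, the exponent of the enumeration in [15] is asymptotically optimal.

**Theorem 2.** *Assume SETH. Fix an even lottery and $\delta\in(0,1)$. No algorithm, even with the oracle, solves threshold-like MatchingAdvice exactly in time $f(\alpha)\,\beta^{(1-\delta)\alpha}\,n^C$. This holds even for unit costs and compatibility graphs with $O(n)$ nodes.*

**Proof (Idea):** A block of $d+1$ attributes with a fixed total can store $d$ digits of an assignment. For large $d$, almost every attribute carries a full digit. See Appendix B.II. □

The algorithm of [15] chooses the splits that it evaluates without looking at $G$. We can bound all algorithms of this kind unconditionally. Fix the options and the budget. A **$(1-\varepsilon)$-menu** is a list of splits that contains a $(1-\varepsilon)$-approximation under the uniform lottery for every graph $G$ in which the resources of $\Gamma$ are incompatible with $x^*$.

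**Theorem 3.** *For every $\varepsilon\in(0,1)$ and $\delta>0$ there is an $\alpha$ with the following property. For infinitely many $n$, there are $n$ single-choice options on $\alpha$ attributes, with unit costs and a budget $\beta\le n$, for which every $(1-\varepsilon)$-menu has $\Omega(n^{1/\varepsilon-\delta})$ splits.*

**Proof (Idea):** We use the cyclic windows of Theorem 1 without the tests. For each of many splits, we build a graph on which it is the only good split. See Appendix B.III. □

## 5 Algorithms for Threshold-like Incompatibility

### 5.1 Multi-Choice Incompatibility

We now show that the exponent in Theorem 1 is attained. The algorithm locates an optimal split only approximately, at a scale $\Delta$. It then rounds the coordinates upward and pays for the rounding by reducing one attribute.

---

**Algorithm 1:** Approximate advice for threshold-like incompatibility

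**Input:** The options, the budget $\beta$, a rational $\varepsilon\in(0,1)$ and the oracle.

**Output:** A split.

1. Set $\mathcal L=\{\mathbf 0\}$.
2. For each $\Delta\in\{1,2,4,\dots,2^{\lceil\log_2(\beta+1)\rceil}\}$:
   - Let $P_\Delta=\{\lfloor c/\Delta\rfloor+e:\ c\text{ an option},\ e\in\{0,1\}^\alpha\}$, with floors taken coordinatewise.
   - For each family $\mathcal H$ of at most $\alpha$ nonempty subsets of $[\alpha]$ with $\tau(\mathcal H)\le1/\varepsilon$:
     - For each $u\in\mathrm{Join}(\mathcal H,P_\Delta)$ and each $t\in\{-\alpha,\dots,2\alpha\}^\alpha$, add $\lfloor\Delta u+\frac{\Delta}{2\alpha}t\rfloor$ to $\mathcal L$ if it is a split.
3. Evaluate every split in $\mathcal L$ with the oracle and return the best.

---

**Theorem 4.** *For every submodular lottery, Algorithm 1 finds a $(1-\varepsilon)$-approximation for threshold-like MatchingAdvice. It makes $2^{O(\alpha^2)}n^{1/\varepsilon}\log(2\beta)$ oracle calls and runs in time $2^{O(\alpha^2)}n^{1/\varepsilon}\log(2n)\log(2\beta)$.*

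**Proof (Idea):** Fix an optimal split. Take the finest scale $\Delta$ at which each of its coordinates is within $\Delta$ of the corresponding coordinate of options carrying an $\varepsilon$ fraction of the gain. These options form a fractional cover of weight $1/\varepsilon$, so a join locates the split at scale $\Delta$. The condition fails at scale $\Delta/2$, so some attribute can give up $\Delta/2$ at a loss below $\varepsilon$. See Appendix C.I. □

The list $\mathcal L$ does not depend on $G$. It is therefore a menu, and the exponent in Theorem 3 is tight. Lemma 1 and Theorems 1 and 4 also give the following.

**Corollary 1.** *Assume SETH, and let the lottery be uniform or random priority. Let $\varepsilon\in(0,1)$ be rational. Consider the exponents $\theta$ for which threshold-like MatchingAdvice has a $(1-\varepsilon)$-approximation running in time $f(\alpha)n^\theta\beta^{O(1)}$ in the oracle model, for some $f$. Their infimum is exactly $1/\varepsilon$.*

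### 5.2 Single-Choice Incompatibility

The resources in Theorem 1 have many options each. For the uniform lottery and $\varepsilon<1/2$, the next result shows that no such lower bound holds with one option per resource. Its algorithm avoids the bound of Theorem 3 by consulting the oracle before choosing its splits.

**Theorem 5.** *For the uniform lottery and single-choice threshold-like instances, a $(1-\varepsilon)$-approximation can be found in the oracle model in time*
$$O(\alpha n^2)+n\Big(\frac{(2\alpha)^{O(\alpha)}\log(2\beta)}{\varepsilon}\Big)^{\alpha}.$$
*This is at most $f(\alpha,\varepsilon)\,n^2\beta$ for a suitable function $f$.*

**Proof (Idea):** Guess the most expensive option used by an optimal split. The options that could accompany it have total weight at most $(2\alpha)^{O(\alpha)}\log(2\beta)$ times the optimal weight. A grid of their weighted quantiles then contains a good split. See Appendix C.II. □

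## 6 Limitations and Future Work

Theorems 1 and 2 concern algorithms that work for all $\alpha$. They do not determine the best exponent for a particular small number of attributes. The factor $2^{O(\alpha^2)}$ in Theorem 4 has not been optimized, and enumeration remains preferable for small budgets. We have not analyzed the lottery used in the experiments of [15], which runs Hopcroft–Karp on shuffled agents and need not coincide with random priority.

The lower bounds rely on a strict budget. If the agent accepts cost $(1+\eta)\beta$, one can round every coordinate of an optimal split up to a multiple of $\eta\beta/\alpha$. For monotone gains, $(\alpha/\eta+2)^\alpha$ candidates then suffice to reach the original optimum. It would be interesting to find the joint trade-off between $\varepsilon$ and a polynomially small $\eta$, and the best exponent for exact single-choice advice.

# Appendix

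## A Additional Material for Section 3

### I. Proof of Lemma 1

*Part 1.* Let $Z$ be the number of maximum matchings of $G$. If adding $\{x^*,y\}$ increases the maximum matching size, set $w_y=\infty$. Otherwise, let $Zw_y$ be the number of maximum matchings of $G_{\{y\}}$ that use this edge.

If $w(S)=\infty$, every maximum matching of $G_S$ uses a new edge, so $p(G_S)=1$. Suppose that $w(S)<\infty$. A matching uses at most one new edge. Hence $G_S$ has the same maximum matching size as $G$ and exactly $Zw(S)$ additional maximum matchings, all of which cover $x^*$. Thus
$$p(G_S)=\frac{p(G)+w(S)}{1+w(S)},\tag{1}$$
and the formula for $g$ follows.

*Part 2.* By Part 1, the uniform gain is a concave nondecreasing function of a nonnegative additive function, or a limit of such functions. It is therefore monotone and submodular.

For random priority, fix the order. Let $H$ be the graph induced by the resources and the agents preceding $x^*$. The sets of agents that can be covered by a matching form a matroid, so $x^*$ is kept exactly when adding her to $H$ increases the maximum matching size. This happens exactly when she is adjacent to a resource that some maximum matching of $H$ leaves uncovered. The set of such resources does not depend on $S$. Hence the indicator that $x^*$ is kept is monotone and submodular in $S$. Averaging over orders and subtracting $p(G)$ preserves both properties.

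*Part 3.* Consider $x^*$ and the $d$ agents who share a resource with her in an elementary graph. There are $d+1$ maximum matchings, each leaving out a different one of these agents. The uniform and max-min fair lotteries give them equal probability. Random priority leaves out whichever of these agents comes last. ∎

## B Additional Material for Section 4

All costs in this appendix are 1. In each construction, the options of a given resource have equal total cost. Once duplicates are removed, they are therefore minimal, as the model requires.

We use the standard device of complementary coordinates. Fix an integer $B$. A **register** is a pair of attributes with $B$ restrictions each. An option **pins** the register to $v\in\{0,\dots,B-1\}$ if its two coordinates there are $(v,B-v)$. It has coordinates $(0,0)$ on registers that it does not pin.

**Lemma 2.** *Suppose that there are $k$ registers and $\beta=kB$. Let $b$ be a split such that each register $i$ is pinned to some value $v_i$ by some option $c\le b$. Then $b$ equals $(v_i,B-v_i)$ on register $i$. Moreover, every option $c'\le b$ that pins register $i$ pins it to $v_i$.*

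**Proof.** Every register receives at least $B$, so every register receives exactly $B$. This gives the first claim. If $c'$ pins register $i$ to $v$, then $v\le v_i$ and $B-v\le B-v_i$, so $v=v_i$. ∎

For integers $a>r\ge1$ and $i\in\mathbb Z_a$, the **window** $W_i$ is $\{i,i+1,\dots,i+r-1\}\subseteq\mathbb Z_a$. Each element of $\mathbb Z_a$ lies in exactly $r$ of the $a$ windows.

### I. Proof of Theorem 1

Suppose that such an algorithm exists. Decreasing $\delta$ if necessary, assume that $\theta=1/\varepsilon-\delta\ge1$. Choose positive integers $a,r$ with
$$\varepsilon<r/a<1/\theta.$$
Then $r<a$. Define $\gamma>0$ by $\theta r/a=1-3\gamma$. We show that, for every constant $\kappa$, satisfiability of a formula $\varphi$ with $N$ variables and at most $\kappa N$ clauses can be decided in time $O(2^{(1-\gamma)N})$. This contradicts Fact 1.

**Step 1: Encoding assignments.** Add fewer than $a$ dummy variables so that $a$ divides $N$. Divide the variables into $a$ equal groups, indexed by $\mathbb Z_a$. Let $h$ be a large constant, chosen in Step 4, and let $q$ be a prime with $a^2h\le q\le2a^2h$. We regard $[h]$ as a subset of $\mathbb F_q$.

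Put $L=\lceil\kappa N/h^2\rceil$. Repeat clauses until there are exactly $Lh^2$ of them, and name them $K_{s,j,z}$ with $s\in[L]$ and $j,z\in[h]$.

Let $\sigma_i$ be an assignment of group $i$. Define $U^{\sigma_i}_{s,j}$ as the polynomial over $\mathbb F_q$ of degree less than $h$ such that, for $z\in[h]$,
$$U^{\sigma_i}_{s,j}(z)=\begin{cases}0&\text{if }\sigma_i\text{ makes a literal of }K_{s,j,z}\text{ true},\\1&\text{otherwise.}\end{cases}$$
For $z\in\mathbb F_q$, the *symbol* of $\sigma_i$ at $z$ is
$$e_z(\sigma_i)=\big(U^{\sigma_i}_{s,j}(z)\big)_{s,j}\in\mathcal V,\qquad\text{where }\mathcal V=\mathbb F_q^{[L]\times[h]}.$$
Let $B=|\mathcal V|=q^{Lh}$, and identify $\mathcal V$ with $\{0,\dots,B-1\}$ by base-$q$ notation.

A *certificate* is a tuple $Q=(Q_1,\dots,Q_L)$ of polynomials over $\mathbb F_q$ of degree less than $ah$, all vanishing on $[h]$. Certificates can be enumerated by examining $q^{ahL}=B^a$ tuples. We say that $Q$ *accepts* $(v_i)_{i\in\mathbb Z_a}\in\mathcal V^a$ *at* $z$ if
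$$\sum_{j\in[h]}\ \prod_{i\in\mathbb Z_a}v_i(s,j)=Q_s(z)\qquad\text{for all }s\in[L].$$

**Claim 1.** *Let $\sigma=(\sigma_i)_i$ be a full assignment. If $\sigma$ satisfies $\varphi$, some certificate accepts $(e_z(\sigma_i))_i$ at every $z\in\mathbb F_q$. Otherwise, every certificate does so at fewer than $ah$ points $z$.*

*Proof.* The polynomial $F_s=\sum_j\prod_iU^{\sigma_i}_{s,j}$ has degree less than $ah$. For $z\in[h]$, its value is the number of indices $j$ for which $\sigma$ falsifies $K_{s,j,z}$. This number is at most $h<q$, so it vanishes in $\mathbb F_q$ only when it is zero.

If $\sigma$ satisfies $\varphi$, then $(F_s)_s$ is the required certificate. Otherwise some $F_s$ does not vanish on $[h]$, and so it differs from $Q_s$ for every certificate $Q$. The two polynomials then agree at fewer than $ah$ points. □

**Step 2: Resources and options.** We build one instance for each certificate $Q$. For every $(i,z)\in\mathbb Z_a\times\mathbb F_q$, it has a register $(i,z)$ and a resource $y_{i,z}$. Let $m=aq$. Then $\alpha=2m$, and we set $\beta=mB$.

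An option of $y_{i,z}$ is specified by an assignment $\sigma_k$ for each group $k\in W_i$ and a symbol $v_k\in\mathcal V$ for each $k\notin W_i$. Put $v_k=e_z(\sigma_k)$ for $k\in W_i$. The option is included if and only if $Q$ accepts $(v_k)_k$ at $z$. It pins

- register $(k,z')$ to $e_{z'}(\sigma_k)$, for every $k\in W_i$ and every $z'\in\mathbb F_q$;
- register $(k,z)$ to $v_k$, for every $k\notin W_i$.

Every option costs $(rq+a-r)B$. The number of options satisfies
$$n\le\bar n:=m\,2^{rN/a}B^a.\tag{2}$$

**Claim 2.** *If $\varphi$ is satisfiable, then for some $Q$ a split unlocks all $m$ resources. If $\varphi$ is unsatisfiable, then for every $Q$ every split unlocks at most $(a-r)q=(1-r/a)m$ resources.*

*Proof.* Let $\sigma$ satisfy $\varphi$, and take $Q$ from Claim 1. Give $(e_z(\sigma_i),B-e_z(\sigma_i))$ to each register $(i,z)$. This split unlocks every resource through the option specified by $\sigma$.

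Now let $\varphi$ be unsatisfiable, and suppose that a split $b$ unlocks more than $(a-r)q$ resources. Fix a group $k$. Exactly $(a-r)q$ resources $y_{i,z}$ have $k\notin W_i$, so some unlocked resource has $k$ in its window. An option $c\le b$ of that resource supplies an assignment $\sigma_k$, and it pins $(k,z')$ to $e_{z'}(\sigma_k)$ for every $z'$.

Doing this for every $k$ gives a full assignment $\sigma$ and shows that Lemma 2 applies. Each option of $y_{i,z}$ pins all the registers $(k,z)$, $k\in\mathbb Z_a$, to a tuple accepted at $z$. By Lemma 2, if the option is at most $b$, this tuple is $(e_z(\sigma_k))_k$. Claim 1 allows this for fewer than $ah$ values of $z$. Thus $b$ unlocks fewer than $a^2h\le q\le(a-r)q$ resources, a contradiction. □

**Step 3: The compatibility graph.** Let $D$ be the least integer exceeding $m/(r/a-\varepsilon)$. Take an elementary graph on the $m$ resources above and $D$ further resources, with $x^*$ adjacent to exactly these $D$ resources. It has $O_{\varepsilon,\delta}(\alpha)$ nodes. Since the lottery is even, unlocking $t$ resources gives the gain
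$$g_t=\frac1{D+1}-\frac1{D+t+1}=\frac{t}{(D+1)(D+t+1)}.$$
For $t\le(1-r/a)m$ we obtain
$$\frac{g_t}{g_m}=\frac tm\cdot\frac{D+m+1}{D+t+1}\le\frac tm+\frac mD<1-\varepsilon.$$

Run the assumed algorithm on every instance that has at least one option, and count the resources unlocked by its output. By Claim 2 and the last inequality, some output unlocks more than $(1-r/a)m$ resources if and only if $\varphi$ is satisfiable.

**Step 4: Running time.** Once $h$ is fixed, $\alpha$, $f(\alpha)$ and $m$ are constants. An instance can be built in time $\bar nB\cdot\mathrm{poly}(N)$, even with all restriction sets written out.

To simulate the oracle, build the structure of Fact 3 on the options of each resource. A call then needs at most $m$ queries and the evaluation of $(D+t)/(D+t+1)$. This takes time $\mathrm{poly}(N)$, since $\log\bar n=O(N)$. By (2) and $\theta\ge1$, the total time over all certificates is at most
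$$\mathrm{poly}(N)\cdot B^a\cdot\bar n^{\theta}B^{C+1}=\mathrm{poly}(N)\cdot2^{(1-3\gamma)N}\,B^{a+a\theta+C+1}.$$
Finally,
$$\log_2B\le\Big(\frac{\kappa N}{h}+h\Big)\log_2(2a^2h).$$
Since $(\log h)/h\to0$, we can choose $h$, independently of $N$, so that $B^{a+a\theta+C+1}=O(2^{\gamma N})$. The total time is then $O(2^{(1-\gamma)N})$. The constant $\gamma$ does not depend on $\kappa$, which completes the proof. ∎

**Remark 1.** An option $c$ defines the regular simplex $\{b\in\mathbb R^\alpha:b\ge c,\ \sum_\ell b_\ell=\beta\}$, which we color by its resource. All options above have the same cost, which is less than $\beta$, so these simplices are translates of one another. Rounding a point down preserves the inequalities $b\ge c$. Claim 2 and Step 4 therefore apply to the maximum colored depth of $n$ translates of a regular simplex in $\mathbb R^d$. Under SETH, this problem has no $(1-\varepsilon)$-approximation in time $f(d)n^{1/\varepsilon-\delta}$.

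### II. Proof of Theorem 2

Suppose that such an algorithm exists. Choose integers $d\ge4/\delta$ and $k\ge4(C+2)/\delta$. Let $\varphi$ have $N$ variables and $M\le\kappa N$ nonempty clauses. After padding, assume that $kd$ divides $N$, and put $B=2^{N/(kd)}$.

Divide the variables into $k$ equal groups. Give each group $d+1$ attributes, with $dB$ restrictions each. An assignment of a group is a string of digits $v_1,\dots,v_d\in\{0,\dots,B-1\}$. Its *vector* equals
$$\Big(v_1,\dots,v_d,\ dB-\sum_jv_j\Big)$$
on the attributes of that group and is zero elsewhere. Thus $\alpha=k(d+1)$, and we set $\beta=kdB$.

Each group has a resource whose options are the vectors of all its assignments. Each clause has a resource whose options are the vectors of all group assignments that make one of its literals true. Hence $k+M\le n\le(M+1)k\,2^{N/k}$. We use the elementary graph on these resources in which $x^*$ is isolated. Unlocking $t$ resources gives gain $t/(t+1)$, so an optimal solution maximizes $t$.

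If $\varphi$ is satisfiable, the sum of the $k$ vectors of a satisfying assignment unlocks every resource. Conversely, suppose that $b$ unlocks every resource. The group resources force each group to receive at least $dB$, and hence exactly $dB$. Every option supported on a group costs $dB$, so an option $c\le b$ must equal $b$ on its group. Thus $b$ determines one assignment for each group, and these assignments together satisfy all clauses.

An oracle call can be simulated by scanning the options. The simulated algorithm therefore takes time
$$\mathrm{poly}(N)\,\beta^{(1-\delta)\alpha}n^{C+1}\le\mathrm{poly}(N)\,2^{[(1-\delta)(1+1/d)+(C+1)/k]N}\le\mathrm{poly}(N)\,2^{(1-\delta/2)N}.$$
Writing out the instance takes time $\mathrm{poly}(N)\,2^{2N/k}$, which is within the same bound. This contradicts Fact 1 with $\gamma=\delta/3$. ∎

### III. Proof of Theorem 3

Choose integers $a>r\ge1$ with $r/a>\varepsilon$ and $a/r\ge1/\varepsilon-\delta$. For any $B\ge2$, take $a$ registers indexed by $\mathbb Z_a$, so that $\alpha=2a$, and set $\beta=aB$. For each $i\in\mathbb Z_a$ and each $u\in\{0,\dots,B-1\}^{W_i}$, create a resource $y_{i,u}$. Its only option pins each register $k\in W_i$ to $u_k$. Then $n=aB^r\ge\beta$.

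Fix $v\in\{0,\dots,B-1\}^{\mathbb Z_a}$. Let $b^v$ be the split that gives $(v_k,B-v_k)$ to register $k$. Call the $a$ resources $y_{i,v|_{W_i}}$ *valuable*. The split $b^v$ unlocks all of them. If a split unlocks more than $a-r$ valuable resources, their windows cover $\mathbb Z_a$, and so the split equals $b^v$ by Lemma 2.

Build a graph in which $x^*$ is isolated and each resource $y$ has $D_y$ agents who accept only $y$. Take $D_y=D$ for valuable resources and $D_y=nD^2$ for the others. There are $Z=\prod_yD_y$ maximum matchings, and the edge $\{x^*,y\}$ creates $Z/D_y$ more. Thus $w_y=1/D_y$ in Lemma 1.

The split $b^v$ has gain at least $a/(D+a)$. Every other split has gain at most $(a-r)/D+1/D^2$. As $D$ grows, the ratio of the second bound to the first tends to $1-r/a<1-\varepsilon$. For large $D$, the split $b^v$ is therefore the only $(1-\varepsilon)$-approximate split on this graph.

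Every menu must consequently contain all $B^a=(n/a)^{a/r}$ splits $b^v$. ∎

## C Additional Material for Section 5

### I. Proof of Theorem 4

**Weights.** Let $b^*$ be an optimal split, and write $S^*=S(b^*)=\{y_1,\dots,y_k\}$. We may assume that $g(S^*)>0$. Define
$$\lambda(y_i)=\frac{g(\{y_1,\dots,y_i\})-g(\{y_1,\dots,y_{i-1}\})}{g(S^*)}.$$
These weights are nonnegative and sum to 1. Add the elements of a set $S\subseteq S^*$ in the same order. By submodularity, $y_i$ contributes at least $\lambda(y_i)g(S^*)$. Hence
$$g(S)\ge\lambda(S)\,g(S^*)\qquad\text{for every }S\subseteq S^*.\tag{3}$$

**The scale.** For each $y\in S^*$, fix an option $c^y\le b^*$. Call $y$ *$\Delta$-tight at* $\ell$ if $b^*_\ell-c^y_\ell<\Delta$. Among the scales used by the algorithm, let $\Delta$ be the smallest such that, for every $\ell$, the resources that are $\Delta$-tight at $\ell$ have total weight at least $\varepsilon$. Such a scale exists because the largest scale exceeds $\beta$.

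**The join contains $u=\lfloor b^*/\Delta\rfloor$.** Let $T_y$ be the set of attributes at which $y$ is $\Delta$-tight. For $\ell\in T_y$ we have $0\le b^*_\ell-c^y_\ell<\Delta$, so
$$u_\ell-\lfloor c^y_\ell/\Delta\rfloor\in\{0,1\}.$$
Hence $u$ agrees on $T_y$ with a member of $P_\Delta$.

By the choice of $\Delta$, giving weight $\lambda(y)/\varepsilon$ to each $T_y$ yields a fractional cover of total weight $1/\varepsilon$. The fractional cover linear program has $\alpha$ constraints besides nonnegativity. It therefore has an optimal solution supported on at most $\alpha$ nonempty sets $T_y$. Let $\mathcal H$ consist of these sets. The algorithm considers $\mathcal H$, and $u\in\mathrm{Join}(\mathcal H,P_\Delta)$.

**Rounding.** If $\Delta=1$, then $u=b^*$, and the choice $t=0$ puts $b^*$ in $\mathcal L$.

Suppose that $\Delta\ge2$. By minimality of $\Delta$, there is an attribute $\ell^*$ at which the $(\Delta/2)$-tight resources have weight less than $\varepsilon$. Let $S$ consist of the other resources of $S^*$. Then $\lambda(S)>1-\varepsilon$, so $S$ is nonempty.

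Obtain the integer vector $b^\circ$ from $b^*$ by subtracting $\Delta/2$ from coordinate $\ell^*$. Every $y\in S$ satisfies $c^y\le b^\circ$, and in particular $b^\circ\ge0$. Put $\mu=\Delta/(2\alpha)$, and round each coordinate of $b^\circ$ up to a multiple of $\mu$. Since
$$\Delta u_\ell-\alpha\mu\le b^\circ_\ell<\Delta u_\ell+2\alpha\mu,$$
the result is $\Delta u+\mu t$ for some $t\in\{-\alpha,\dots,2\alpha\}^\alpha$.

Let $b=\lfloor\Delta u+\mu t\rfloor$. As $b^\circ$ is integral, $b\ge b^\circ$. Moreover,
$$\sum_\ell b_\ell\le\beta-\Delta/2+\alpha\mu=\beta.$$
Thus $b\in\mathcal L$ and $S\subseteq S(b)$. Monotonicity and (3) give $g(S(b))\ge(1-\varepsilon)g(S^*)$.

**Running time.** There are $O(\log(2\beta))$ scales and at most $2^{\alpha^2}$ families. Each $\tau(\mathcal H)$ is computed by a linear program of size $\mathrm{poly}(\alpha)$. A family that is used has at most $\alpha$ members, so $\tau(\mathcal H)\le\min(\alpha,1/\varepsilon)$. Since $|P_\Delta|\le2^\alpha n$, Fact 2 bounds the size of each join by $2^{\alpha^2}n^{1/\varepsilon}$. Each element of a join gives at most $(3\alpha+1)^\alpha$ splits. Multiplying these quantities bounds the number of oracle calls, and the listing time in Fact 2 gives the running time. ∎

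### II. Proof of Theorem 5

**Weights.** Let $c^y$ be the option of $y$, and let $s(y)=\beta-\sum_\ell c^y_\ell$ be its *slack*. Discard resources with negative slack. Query $p_0=p(G)$ and $p_y=p(G_{\{y\}})$ for each remaining $y$. If $p_0=1$, return the zero split. If some $p_y=1$, return $c^y$. Otherwise (1) gives the finite weights
$$w_y=\frac{p_y-p_0}{1-p_y}.$$

Let $b^*$ be a split that maximizes $w(S(b))$, with value $W^*$. We may assume that $W^*>0$. By Lemma 1, the gain is a concave increasing function of the weight and vanishes at zero. It therefore suffices to find a split of weight at least $(1-\varepsilon)W^*$.

**Candidates.** For each resource $y_0$, define
$$Y(y_0)=\{y:\ \|c^y-c^{y_0}\|_\infty\le s(y)\}.$$
The algorithm performs the rounding step below for every $y_0$. For the analysis, let $y_0$ have minimum slack in $S(b^*)$, and write $Y=Y(y_0)$. For $y\in S(b^*)$, both $b^*_\ell-c^y_\ell$ and $b^*_\ell-c^{y_0}_\ell$ lie in $[0,s(y)]$. Hence $S(b^*)\subseteq Y$.

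**Packing.** Consider the resources of $Y$ with $2^j\le s(y)<2^{j+1}$. Their options lie in a cube of side $2^{j+2}$ centered at $c^{y_0}$. Divide it into $(4\alpha)^\alpha$ cubes of side $2^j/\alpha$. Within one small cube, the coordinatewise maximum of these options costs at most $2^j$ more than any one of them, so it is a split. Their total weight is therefore at most $W^*$.

The resources of $Y$ with slack zero all have the option $c^{y_0}$, so they too have total weight at most $W^*$. Summing over $0\le j\le\log_2\beta$ gives
$$w(Y)\le\Lambda W^*,\qquad\text{where }\Lambda=(4\alpha)^\alpha(2+\log_2\beta).$$

**Rounding.** Let $k=\lceil\alpha\Lambda/\varepsilon\rceil$ and $F_\ell(v)=w(\{y\in Y:c^y_\ell\le v\})$. For $0\le i\le k$, let $v_{\ell,i}$ be the least integer $v\ge0$ with $F_\ell(v)\ge i\,w(Y)/k$. The algorithm evaluates all splits in the grid $\prod_\ell\{v_{\ell,0},\dots,v_{\ell,k}\}$, and it returns the best split found over all $y_0$.

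For each $\ell$, take the largest $i\le k$ with $i\,w(Y)/k\le F_\ell(b^*_\ell)$, and set $b_\ell=v_{\ell,i}$. Then $b\le b^*$, so $b$ is a split in the grid. Also,
$$F_\ell(b^*_\ell)-F_\ell(b_\ell)\le w(Y)/k\le\varepsilon W^*/\alpha.$$
Every resource in $S(b^*)\setminus S(b)$ is counted by this difference for some $\ell$. Hence $w(S(b))\ge(1-\varepsilon)W^*$.

**Running time.** Sort the options once in each coordinate. For each $y_0$, the candidate set and the quantiles then take time $O(\alpha(n+k))$, and the grid has at most $(k+1)^\alpha$ points. This gives the stated running time. The final assertion holds because $(\log(2\beta))^\alpha=O_\alpha(\beta)$. ∎
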